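# Clustering and Testing of Unaligned Networks: Graph Isomorphism, Lattices and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering and two-sample testing of networks without vertex correspondence both require deciding whether two large graphs come from the same graphon. For smooth graphons, exponential time methods succeed at a separation that is polynomially small in the number $n$ of nodes. Known efficient methods need further conditions, such as monotone degrees, that reveal how to align the graphs. We determine when these conditions can be dropped.

For $\alpha$-Hölder graphons on $[0,1]$ with $\alpha>1/2$, attaining a polynomially small separation is equivalent to solving graph isomorphism, and is therefore possible in quasipolynomial time. For $\alpha\le 1/2$, and for every smoothness in latent dimension at least two, it is at least as hard as worst-case lattice problems. Under a standard subexponential lattice assumption, the best separation in polynomial time is then $(\log n)^{-\Theta(1)}$. Even for Lipschitz graphons on $[0,1]$, lattice hardness rules out every exponent better than $n^{-1/4}$, although these graphons can be estimated efficiently at the rate $n^{-1/3}$.

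## 1 Introduction

Many data sets consist of a few large networks on unrelated vertex sets, such as the contact graphs of several proteins or the friendship graphs of several schools. A basic question is which of them were generated by the same mechanism. For two networks this is two-sample testing, and for more it is clustering. Graphons (Lovász, 2012) give both problems a nonparametric formulation.

To our knowledge, every efficient method with a polynomial rate uses some property of the models besides smoothness. Methods based on network statistics need the chosen statistics to differ (Mukherjee et al., 2017; Dan, 2026). Embedding methods assume a fixed rank (Tang et al., 2017), and the block model test of Nguen et al. (2025) needs eigenvalue gaps. The closest work to ours is by Sabanayagam et al. (2022). They consider Lipschitz graphons whose degree function is monotone with slope bounded away from zero. Under this *degree condition*, sorting by degree aligns the graphs, and their polynomial time methods succeed at any separation of larger order than $\sqrt{\log n/n}$. They leave open how far such assumptions are necessary.

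The degree condition is statistically unnecessary, since one can estimate both graphons (Klopp et al., 2017) and search over all alignments. The remaining question is computational, and existing lower bounds do not answer it. The low-degree bounds of Luo and Gao (2024) concern estimation, for which efficient methods do attain polynomial rates (Xu, 2018). Hardness results for robust graph isomorphism (O'Donnell et al., 2014) and for the Gromov–Wasserstein distance (Breitung et al., 2026) concern telling smaller distances from larger ones. A test only has to recognise models that are equal, and this could be much easier.

**Contribution and organisation.** We classify the complexity of both problems over all Hölder classes.

**1)** In Section 2, we transform a graph into polynomially many small labelled graphs, called sketches. For $\alpha$-Hölder graphons on $[0,1]$ with $\alpha>1/2$, two independent samples from one graphon have, with high probability, a pair of *exactly* isomorphic sketches. We also encode arbitrary lattice problems in pairs of smooth graphons.

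**2)** In Section 3, we obtain a quasipolynomial time clustering algorithm with polynomially small separation for these classes. It needs neither the degree condition nor the number of clusters. We prove lower bounds against all efficient algorithms, from worst-case assumptions only.

**3)** In Section 4, we derive the same results for testing and state the resulting phase transition. In latent dimension one with $\alpha>1/2$, the problems are equivalent to graph isomorphism. In every other Hölder class, under the subexponential assumption, efficient methods need exponentially large graphs where polynomially large ones suffice statistically.

Section 5 discusses what remains open. Complete proofs are in the Appendix.

## 2 Graph Comparison based on Graphons

A graphon is a symmetric measurable function $w:\Omega^2\to[0,1]$ on a standard probability space $\Omega$. To sample $G\sim\mathbb G(n,w)$, draw independent latent positions $U_1,\dots,U_n$ from $\Omega$ and join $i,j$ independently with probability $w(U_i,U_j)$. The distance between graphons, or other bounded symmetric kernels, is given by
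$$\delta_2(w,w')^2=\inf_\pi\iint\big(w(x,x')-w'(y,y')\big)^2\,d\pi(x,y)\,d\pi(x',y'),$$
where $\pi$ ranges over couplings of the two spaces. It satisfies the triangle inequality and vanishes exactly when the random graph models coincide (Janson, 2013). We view an $n\times n$ matrix as a kernel on the uniform space $[n]$.

Fix an integer $d\ge1$, a rational $\alpha>0$ and $L>0$. The class $\mathcal W_{d,\alpha}$ consists of the graphons on $\Omega=[0,1]^d$ whose partial derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$. Thus $\mathcal W_{1,1}$ is the usual Lipschitz class. Our results are governed by the exponent
$$\beta=\begin{cases}0,& d\ge2\ \text{ or }\ \alpha\le 1/2,\\ (2\alpha-1)/(4\alpha),& d=1,\ 1/2<\alpha\le1,\\ \alpha/(2\alpha+2),& d=1,\ \alpha>1.\end{cases}$$

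Our lower bounds use the closest vector problem $\mathrm{GapCVP}_\gamma$. An instance consists of a nonsingular $\Lambda\in\mathbb Z^{\ell\times\ell}$, a target $y\in\mathbb Z^\ell$ and an integer $R\ge1$, written with $N$ bits in total. It is *close* if $\min_{z\in\mathbb Z^\ell}\|\Lambda z-y\|_\infty\le R$ and *far* if this minimum exceeds $\gamma R$. The task is to tell the two cases apart.

**Assumption 1 (Polynomial lattice hardness).** For every constant $C$, no randomised polynomial time algorithm solves $\mathrm{GapCVP}_\gamma$ with $\gamma=N^C$.

**Assumption 2 (Subexponential lattice hardness).** For some $c_0\in(0,1)$, no randomised algorithm solves $\mathrm{GapCVP}_\gamma$ with $\gamma=2^{N^{c_0}}$ in time $2^{O(N^{c_0})}$.

**Remark on Assumptions 1–2.** Both are worst-case assumptions, and our algorithms use neither. Learning with errors (Regev, 2009) is an average-case form of GapCVP. The assumptions therefore follow from its usual hardness conjectures with polynomial and subexponential modulus-to-noise ratio, respectively. Lattice assumptions have been used for other statistical problems, notably Gaussian mixtures (Bruna et al., 2021).

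**Graph transformation.** Let $d=1$ and $1/2<\alpha\le1$. Smoother graphons are treated as Lipschitz. Set
$$\vartheta=2-1/\alpha,\qquad q=\lceil n^{1/5}\rceil,\qquad s=1/\lfloor n^{1/55}\rfloor,\qquad \epsilon=1/\lfloor s^{-\vartheta/11}\rfloor .$$
We first denoise the adjacency matrix $G$, using the node dissimilarity of Zhang et al. (2017). Put
$$\Gamma_{ik}=\frac1{n-2}\sum_{l\ne i,k}G_{il}G_{kl},\qquad \Delta(i,j)=\max_{k\ne i,j}|\Gamma_{ik}-\Gamma_{jk}|.$$
Let $S_i$ consist of $q$ nodes $j$ with the smallest $\Delta(i,j)$, and let $A_{ij}$ be the mean of $G$ over $S_i\times S_j$. Distances between nodes are measured by the pseudometric $\rho(i,j)=\max_k|A_{ik}-A_{jk}|$.

Next, for every choice of
$$o\in[n],\quad t\in s\mathbb Z\cap[0,\epsilon^9),\quad \tau\in s^4\mathbb Z\cap[s,2s],\quad u\in s^3\mathbb Z\cap[0,1),$$
we build a *sketch* as follows.

1. **Heights.** A step from any node $i$ to any node $j$ costs $\epsilon^9+(\rho(i,j)-\epsilon^3)_+$. Let $f(i)$ be the least cost of a walk from $o$ to $i$ with at least one step. Put $g(i)=\min\{\rho(i,o),\ \mathrm{dist}(f(i),t+\epsilon^9\mathbb Z)\}$.
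2. **Landmarks.** Call $i$ *active* if $g(i)\le\tau$. Join active nodes at distance at most $6\tau$. The connected components $C_1,C_2,\dots$ are the *landmarks*.
3. **Cells.** Put $h_c(i)=\max_{j\in C_c}\big(\min\{\tau-g(j),\,4\epsilon-\rho(i,j)\}\big)_+$ and $\psi_c=h_c/\sum_{c'}h_{c'}$. Discard this choice of parameters if the denominator vanishes somewhere, if there are more than $\epsilon/s$ landmarks, or if the support of some $\psi_c$ has diameter above $9\epsilon$.
4. **Rounding.** Put $\mu_c=n^{-1}\sum_i\psi_c(i)$ and $\nu_{cc'}=n^{-2}\sum_{i,j}\psi_c(i)\psi_{c'}(j)A_{ij}$. The sketch is the complete graph with loops on the landmarks, with vertex labels $\lfloor\mu_c/s^2+u\rfloor$ and edge labels $\lfloor\nu_{cc'}/s^2+u\rfloor$.

Clustering the level sets of a function is the idea behind Mapper (Singh et al., 2007). Rounding with a shared shift is standard in replicable algorithms (Impagliazzo et al., 2022).

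**Proposed comparison.** Two graphs *match* if some sketch of the first is isomorphic to some sketch of the second that uses the same $u$. Isomorphism of labelled graphs reduces to ordinary graph isomorphism (GI), so matching is decidable in polynomial time with a GI oracle.

**Proposition 1 (Matching is consistent).** *Let $\beta>0$, let $w_1,w_2\in\mathcal W_{1,\alpha}$, and let $G_i\sim\mathbb G(n,w_i)$. With probability $1-O(n^{-10})$, the graphs match if $w_1=w_2$, and do not match if $\delta_2(w_1,w_2)\ge n^{-\beta/400}$.*

*Proof sketch.* The rows of the graphon trace a curve of dimension at most $1/\alpha$. A typical level set of $f$ has dimension at most $1/\alpha-1$. When $\alpha>1/2$ this is below one, so the level set falls apart into small pieces that survive noise. The step costs ensure that there is such a piece near every node. See Appendix A.1. □

The next two results go in the opposite direction. In both, the graphs can be sampled in time polynomial in $n$ and the input size, up to total variation error $1/n$.

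**Proposition 2 (Graphons from lattices).** *For every class $\mathcal W_{d,\alpha}$ there is $C$ with the following property. From an $N$-bit instance of $\mathrm{GapCVP}_{n^3}$, where $2\le n\le2^{N/3}$, one can construct $w_0,w_1\in\mathcal W_{d,\alpha}$ such that:*

- *if the instance is close, then $\mathrm{TV}(\mathbb G(n,w_0),\mathbb G(n,w_1))=O(1/n)$;*
- *if the instance is far, then $\delta_2(w_0,w_1)\ge N^{-C}n^{-\beta}$.*

*Proof sketch.* We turn the instance into two-variable linear equations over the circle. Each variable receives a family of latent circles, and a solution rotates one graphon almost onto the other. A one-dimensional latent space only has room for finitely many angles, but we show that the observed graph does not reveal this discretisation. See Appendix A.2. □

**Proposition 3 (Graphons from graphs).** *For every class $\mathcal W_{d,\alpha}$ there is $C$ such that two graphs on $k\ge2$ vertices can be mapped to $w_0,w_1\in\mathcal W_{d,\alpha}$ with $\delta_2(w_0,w_1)=0$ if they are isomorphic, and $\delta_2(w_0,w_1)\ge k^{-C}$ otherwise.*

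**Notation.** Implicit constants depend only on $d,\alpha,L$, and guarantees are for sufficiently large $n$. Algorithms may be randomised. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to the nearest integer.

## 3 Graph Clustering

We observe $m$ independent graphs drawn from $K$ unknown graphons in $\mathcal W_{d,\alpha}$, each used at least once. We may assume that all graphs have $n$ nodes, by subsampling the larger ones. An algorithm has *separation* $\phi_n$ if, for each fixed $m$ and all large $n$, it returns the exact partition with probability at least $0.9$ whenever the graphons are pairwise at distance at least $\phi_n$.

### 3.1 Sketch Based Clustering (SBC)

SBC links every two graphs that match and returns the connected components.

**Theorem 1 (Consistency of clustering).**

*(a) If $\beta>0$, then SBC has separation $n^{-\beta/400}$. It runs in polynomial time with a GI oracle, and in quasipolynomial time without one. On subsampled graphs it runs in polynomial time and has separation $\exp(-(\log n)^c)$ for some $c>0$.*

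*(b) For every class there is $c>0$ such that separation $n^{-c}$ is attainable without a time limit, and $(\log n)^{-c}$ is attainable in polynomial time. On $\mathcal W_{1,1}$, any separation of larger order than $\sqrt{\log n/n}$ is attainable without a time limit.*

*Proof sketch.* Part (a) combines Proposition 1 with the algorithm of Babai (2016). Part (b) is a simple consequence of Klopp et al. (2017), included as a benchmark. See Appendix A.3. □

### 3.2 Computational Limits

**Theorem 2 (Hardness of clustering).** *The following hold for every class $\mathcal W_{d,\alpha}$, even when $m=3$ and $K=2$ is known.*

*(a) If a polynomial time algorithm has separation $n^{-c}$ for some $c>0$, then $\mathrm{GI}\in\mathrm{BPP}$.*

*(b) Under Assumption 1, no polynomial time algorithm has separation $n^{-\beta-c}$ for any $c>0$.*

*(c) Under Assumption 2, for every $D\ge1$ there is $C$ such that no algorithm running in time $\exp(O(\log^Dn))$ has separation $n^{-\beta}(\log n)^{-C}$.*

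*Proof sketch.* Sample one graph from each graphon of Proposition 2 or 3, and a third from a randomly chosen one. Clustering reveals the choice if the graphons are far apart, and cannot do so otherwise. See Appendix A.3. □

These bounds apply in particular to all graph kernels, graph neural networks and matching heuristics that run within the stated time.

## 4 Graph Two-Sample Testing

Given independent $G_1\sim\mathbb G(n,w_1)$ and $G_2\sim\mathbb G(n,w_2)$, we test $H_0:w_1=w_2$ against $H_a:\delta_2(w_1,w_2)\ge\phi_n$. A test has separation $\phi_n$ if both error probabilities are at most $0.1$, uniformly over the class, for all large $n$. The sketch based test accepts $H_0$ when the graphs match.

**Theorem 3 (Phase transition).** *The upper and lower bounds of Theorems 1 and 2 also hold for two-sample testing. Consequently, for both problems:*

1. *If $d=1$ and $\alpha>1/2$, then separation $n^{-\Omega(1)}$ is attainable in polynomial time if and only if $\mathrm{GI}\in\mathrm{BPP}$. It is attainable in quasipolynomial time, and under Assumption 2 the best exponent in such time lies in $[\beta/400,\beta]$.*
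2. *If $d\ge2$ or $\alpha\le1/2$, then under Assumption 2 the best separation in polynomial time is $(\log n)^{-\Theta(1)}$, whereas $n^{-\Omega(1)}$ is attainable without a time limit.*

In the second case, detecting a difference $\phi$ requires only $\phi^{-O(1)}$ nodes, but doing so efficiently requires $\exp(\phi^{-\Theta(1)})$ nodes. In the first case, the best exponent vanishes linearly as $\alpha\downarrow1/2$. For the Lipschitz class, $\beta=1/4$, which gives the following.

**Corollary 1.** *Under Assumption 1, no polynomial time test or clustering algorithm has separation $n^{-1/4-c}$ on $\mathcal W_{1,1}$ for any $c>0$.*

Hence no efficient method retains the guarantees of Sabanayagam et al. (2022) once the degree condition is removed. Moreover, singular value thresholding estimates Lipschitz graphons with $\delta_2$-error $O(n^{-1/3})$ in polynomial time (Xu, 2018, with Klopp et al., 2017, Proposition 3.5). For efficient algorithms, deciding whether two graphons are equal is therefore strictly harder than estimating them.

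## 5 Conclusion

Conditions such as monotone degrees serve a computational purpose. Without them, the complexity of comparing networks depends on the geometry of the latent space. A sufficiently regular curve can be cut into finitely many stable pieces, which leaves only the combinatorial difficulty of graph isomorphism. A surface has room for continuous symmetries, and these can encode lattice problems.

We determine the best exponent only up to an absolute factor. We have not optimised the constant $400$, and we do not claim that SBC is practical. In particular, it remains open whether $n^{-1/4}$ is attainable for Lipschitz graphons in quasipolynomial time. Our upper bound is for dense graphs, and a sparse version would need a different denoising step.

## A Proofs of theoretical results

### A.1 Proposition 1

We may assume $1/2<\alpha\le1$ and that $n$ is large. We repeatedly use $s^5\ge n^{-1/11}$ and $s\le s^\vartheta\le\epsilon^{11}$. The proof has three steps.

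1. The matrix $A$ approximates the graphon entrywise (Lemma 1).
2. Isomorphic sketches certify a small distance (Lemma 2).
3. Two samples from one graphon have corresponding landmarks near every node (Lemmas 3 and 4).

**Lemma 1 (Denoising).** *Number the nodes of $G\sim\mathbb G(n,w)$ in increasing order of latent position. With probability $1-O(n^{-10})$,*
$$\max_{i,j}|A_{ij}-w(i/n,j/n)|\le s^5/8.\tag{1}$$

**Proof of Lemma 1.** We only use that $w$ is $1/2$-Hölder. Write $w_i=w(U_i,\cdot)$ and $\eta=n^{-2/5}$. The following four events hold with the stated probability.

- (i) $|\Gamma_{ik}-\langle w_i,w_k\rangle|\le\eta$ for all $i\ne k$. This is Hoeffding's inequality, applied before sorting and conditionally on $U_i,U_k$.
- (ii) Every subinterval of $[0,1]$ of length $4q/n$ contains at least $q$ latent positions. This is Chernoff's bound for a grid of width $2q/n$.
- (iii) $|U_i-i/n|\le\eta$ for all $i$, by the Dvoretzky–Kiefer–Wolfowitz inequality.
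- (iv) For all sets $S,T$ of size $q$, the mean of $G_{kl}-w(U_k,U_l)$ over $S\times T$ is $O(\sqrt{\log n/q})$. Indeed, the diagonal contributes at most $1/q$. Given the positions, the other terms form a sum of at most $q^2$ independent centred variables bounded by $2$. Apply Hoeffding's inequality and a union bound over at most $n^{2q}$ pairs.

By (ii), each $i$ has at least $q$ nodes $k$ with $\|w_i-w_k\|_\infty=O(\eta)$. By (i), every $j\in S_i$ therefore has $\Delta(i,j)=O(\eta)$. For such $j$, use (ii) to choose $k,k'\notin\{i,j\}$ with $w_k$ and $w_{k'}$ uniformly within $O(\eta)$ of $w_i$ and $w_j$. Then
$$\|w_i-w_j\|_2^2=\langle w_i-w_j,\,w_k-w_{k'}\rangle+O(\eta)\le2\Delta(i,j)+O(\eta)=O(\eta).$$
A $1/2$-Hölder function with supremum norm $z\le1$ has modulus at least $z/2$ on an interval of length $\Omega(z^2)$. Hence $\|w_i-w_j\|_\infty=O(\eta^{1/4})=O(n^{-1/10})$. With (iii) and (iv), the left side of (1) is $O(n^{-1/10}\sqrt{\log n})=o(s^5)$. □

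**Lemma 2 (Soundness).** *If $A$ and $B$ have isomorphic sketches with the same $u$, then $\delta_2(A,B)\le39\epsilon$.*

**Proof of Lemma 2.** Identify the landmarks through the isomorphism. Let $\bar A$ be the graphon on the landmarks with masses $\mu^A_c$ and values $\nu^A_{cc'}/(\mu^A_c\mu^A_{c'})$, where $0/0=0$. Couple node $i$ with landmark $c$ with probability $\psi_c(i)/n$. Supports have diameter at most $9\epsilon$, and $|A_{ij}-A_{i'j'}|\le\rho(i,i')+\rho(j,j')$. Thus $\delta_2(A,\bar A)\le18\epsilon$, and likewise for $B$.

Corresponding values of $\mu$ and $\nu$ differ by at most $s^2$, and there are at most $\epsilon/s$ landmarks. Put $p_c=\min(\mu^A_c,\mu^B_c)$, so that $p=\sum_cp_c\ge1-\epsilon^2$. We have
$$p_cp_{c'}|\bar A_{cc'}-\bar B_{cc'}|\le s^2+(\mu^A_c\mu^A_{c'}-p_cp_{c'})+(\mu^B_c\mu^B_{c'}-p_cp_{c'}).$$
A coupling with mass $p_c$ on $(c,c)$ now gives $\delta_2(\bar A,\bar B)^2\le\epsilon^2+3(1-p^2)\le7\epsilon^2$. The triangle inequality completes the proof. □

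For the next two lemmas, suppose that $A$ and $B$ both satisfy (1) for the same $w$. Renumbering nodes does not change the collection of sketches up to isomorphism, so we may use the sorted numbering and take $o=1$ in both. Then
$$|\rho_A-\rho_B|\le s^5,\qquad \rho_A(i,j),\ \rho_B(i,j)\le L(|i-j|/n)^\alpha+s^5/4.$$
This gives two properties, valid for both pseudometrics simultaneously.

- **(P1)** Consecutive nodes are at distance at most $s^5$.
- **(P2)** For every $z\in[s,1]$, the set $[n]$ splits into $O(z^{-1/\alpha})$ intervals of diameter at most $z$.

**Lemma 3 (Level sets are dense).** *For both matrices, $f$ is $1$-Lipschitz with respect to $\rho$. For every $t$, we have $|g_A-g_B|\le s^4$, and in each matrix every node is within distance $3\epsilon$ of a node $j$ with $g(j)\le s^5$.*

**Proof of Lemma 3.** Replacing the last node of an optimal walk shows that $f$ is $1$-Lipschitz.

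By (P1) and (P2), any node can be reached in $O(\epsilon^{-3/\alpha})$ steps of length at most $\epsilon^3$. Since $\alpha>1/2$, this gives $f=O(\epsilon^{9-3/\alpha})\le\epsilon^3$. An optimal walk thus has at most $\epsilon^{-6}$ steps, each of length at most $2\epsilon^3$. Evaluating an optimal walk for one matrix in the other gives $|f_A-f_B|\le\epsilon^{-6}s^5\le s^4$. The same bound follows for $g$.

Let $k=\epsilon^{-2}$. By (P2), split $[n]$ into at most $k$ intervals of diameter at most $\epsilon$. If an optimal walk to $i$ has at most $k$ steps, then $\rho(i,o)\le2\epsilon$ and we take $j=o$.

Otherwise, two of its last $k+1$ nodes lie in the same interval $I$. Both are within $2\epsilon$ of $i$. Their heights differ by at least $\epsilon^9$, because nonempty prefixes of optimal walks are optimal. By (P1), $f$ changes by at most $s^5$ between consecutive nodes of $I$. So some $j\in I$ has $f(j)$ within $s^5$ of $t+\epsilon^9\mathbb Z$, and $\rho(i,j)\le3\epsilon$. □

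**Lemma 4 (Landmarks are stable).** *There are grid values $t,\tau$ and $O(\epsilon^2/s)$ sets $Y_c\subseteq[n]$ such that, for each of the two matrices, $c\mapsto Y_c\cap\{g\le\tau\}$ is a bijection onto its landmarks. Every landmark has diameter at most $\epsilon$.*

**Proof of Lemma 4.** Split $[n]$ into $O(s^{-1/\alpha})$ intervals of diameter at most $s$. Call an interval *hit* if it contains a node $i$ with $\mathrm{dist}(f_A(i),t+\epsilon^9\mathbb Z)\le3s$. Since $f_A$ varies by at most $s$ on an interval, each interval is hit for $O(1)$ of the at least $\epsilon^9/s$ values of $t$. Fix $t$ for which the number of hit intervals is
$$O(s^{1-1/\alpha}\epsilon^{-9})=O(s^{\vartheta-1}\epsilon^{-9})=O(\epsilon^2/s).$$
Add the set $\{i:\rho_A(i,o)\le2s+s^4\}$ to the hit intervals. We obtain sets $I_1,\dots,I_J$, with $J=O(\epsilon^2/s)$, of diameter at most $6s$ in both pseudometrics. They cover every node with $\min(g_A,g_B)\le2s$.

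For each matrix, put
$$e_{ab}=\min_{i\in I_a,\,j\in I_b}\max\{g(i),g(j),\rho(i,j)/6\}.$$
Since $|e^A_{ab}-e^B_{ab}|\le s^4$, the conditions $e^A_{ab}\le\tau$ and $e^B_{ab}\le\tau$ disagree for at most one grid value of $\tau$. There are more than $s^{-3}>J^2$ grid values. Fix one for which they agree for all $a,b$.

Consider the graph with vertices $\{a:e_{aa}\le\tau\}$ and edges $\{ab:e_{ab}\le\tau\}$. It is the same for both matrices. Its vertices are the sets containing active nodes, and the active nodes in any one set are pairwise joined. Its edges record which sets contain equal or joined active nodes. Its components therefore correspond bijectively to the landmarks of either matrix.

Let $Y_c$ be the union of the sets in component $c$. Following a simple path in this component shows that the landmark has diameter at most $J(6s+12s)=O(\epsilon^2)\le\epsilon$. □

**Proof of Proposition 1.** Work on the event that (1) holds for both graphs, with matrices $A$ and $B$. If the graphs match, Lemma 2 gives
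$$\delta_2(w_1,w_2)\le39\epsilon+s^5+O(n^{-\alpha})=O(n^{-\vartheta/605}).$$
This is below $n^{-\beta/400}$, since $\vartheta\ge2\beta$. The last inequality also holds for smoother classes, where $\vartheta=1$ and $\beta<1/2$.

Now let $w_1=w_2$, and take $t,\tau$ from Lemma 4. By Lemma 3, $\sum_ch_c(i)\ge\min(s-s^5,\epsilon)\ge s/2$ for every $i$. By Lemma 4, there are $J=O(\epsilon^2/s)\le\epsilon/s$ landmarks, and the supports have diameter at most $9\epsilon$. So neither sketch is discarded.

Inactive nodes contribute zero to the maximum defining $h_c$, so it may be taken over the common set $Y_c$. Hence $|h^A_c-h^B_c|\le s^4$, and
$$\sum_c|\psi^A_c(i)-\psi^B_c(i)|\le\frac{2Js^4}{s/2}=4Js^3.$$
It follows that
$$\sum_c|\mu^A_c-\mu^B_c|+\sum_{c,c'}|\nu^A_{cc'}-\nu^B_{cc'}|\le12Js^3+s^5=O(\epsilon^2s^2).$$
Two numbers $x,x'$ receive different labels for at most $|x-x'|s^{-5}+1$ grid values of $u$. In total, at most $O(\epsilon^2s^{-3})+2J^2<s^{-3}$ values of $u$ produce any disagreement. For a remaining value, the two sketches are identical. □

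### A.2 Propositions 2 and 3

Put $\gamma=n^3\le2^N$. The proof of Proposition 2 has three steps.

1. We reduce the instance to two-variable equations over $\mathbb T$ (Lemmas 5 and 6).
2. We encode the equations in two kernels, and analyse far and close instances (Lemmas 7–9).
3. We realise the kernels in $\mathcal W_{d,\alpha}$ (Lemma 10).

The link between simultaneous approximation and two-variable constraints goes back to Lagarias (1985). Encoding linear equations in isomorphisms follows Cai et al. (1992), and viewing close instances as indistinguishable distributions follows Goldreich and Goldwasser (2000). Lemma 9 uses an analogue of the smoothing lemma of Micciancio and Regev (2007).

**Lemma 5 (One integer unknown).** *In time $N^{O(1)}$ one can compute primes $p_1<\dots<p_T=P=N^{O(1)}$, with product $Q$, and a list $\mathcal L$ of pairs $(\xi,\theta)\in\mathbb Z\times\mathbb Q$, such that*
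$$\min_{\sigma\in\mathbb Z}\ \max_{(\xi,\theta)\in\mathcal L}\|\xi\sigma/Q-\theta\|$$
*is at most $2/\gamma$ for close instances and exceeds $1/4$ for far instances.*

**Proof of Lemma 5.** Choose a power of two $Z=2^{N^{O(1)}}$ exceeding $8,\ell,\gamma,R$ and the absolute values of all entries of $\Lambda$ and $y$. By Cramer's rule, we may also require that $\|\Lambda z-y\|_\infty\le R$ implies $\|z\|_\infty\le Z$. Split the first $T=8\ell\log_2Z$ primes into $\ell$ equal groups, with products $Q_1,\dots,Q_\ell\ge Z^8$.

Given $\sigma$, let $z_j$ be a residue of $\sigma$ modulo $Q_j$ of least absolute value, so that $\|\sigma/Q_j\|=|z_j|/Q_j$. By the Chinese remainder theorem, every integer vector with $\|z\|_\infty\le Z$ arises in this way. Put
$$X_i=\sum_j\Big\lfloor\frac{Q_j\Lambda_{ij}}{Z^5}\Big\rfloor\frac{\sigma}{Q_j}-\frac{y_i}{Z^5}.$$
Modulo one, we may replace $\sigma$ by $z_j$ in the $j$th term. If $\|z\|_\infty\le Z^2$, removing the floors then costs at most $\ell Z^2/Z^8\le Z^{-5}$. Also $|(\Lambda z-y)_i|+1\le Z^4+Z+1\le Z^5/2$. Therefore
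$$\big|\,Z^5\|X_i\|-|(\Lambda z-y)_i|\,\big|\le1\qquad\text{whenever }\|z\|_\infty\le Z^2.$$
Consider the conditions
$$\|\sigma/Q_j\|\le\lambda Z/Q_j,\qquad \|X_i\|\le2\lambda R/Z^5\qquad(i,j\le\ell).\tag{2}$$
For a close instance, some $\sigma$ satisfies (2) with $\lambda=1$. Conversely, if (2) holds with $\lambda=\gamma/4$, then $\|z\|_\infty\le Z^2$ and $\|\Lambda z-y\|_\infty\le\gamma R/2+1\le\gamma R$. The instance is then not far.

Each condition in (2) reads $\|\xi\sigma/Q-\theta\|\le\lambda b$, with $\xi\in\mathbb Z$ and $\gamma b\le1$. Choose $J\ge0$ with $1\le2^J\gamma b<2$, and put the pairs $(2^j\xi,2^j\theta)$, $0\le j\le J$, into $\mathcal L$. If the condition holds with $\lambda=1$, all these pairs have error at most $2/\gamma$.

Finally, $\|x\|\le1/4$ implies $\|2x\|=2\|x\|$. So if all these pairs have error at most $1/4$, then $\|\xi\sigma/Q-\theta\|\le2^{-J}/4\le\gamma b/4$. This is the condition with $\lambda=\gamma/4$. □

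**Lemma 6 (Two-variable equations).** *In time $N^{O(1)}$ one can compute equations $bx_u-b'x_v=\theta$ over $\mathbb T$, with $u\ne v$, integers $0\le b,b'\le P$, and at most one equation per pair of variables, with the following properties. For a close instance, some assignment satisfies all equations within $2/\gamma$. For a far instance, no assignment satisfies all within $\eta=1/(8P)$.*

**Proof of Lemma 6.** Introduce variables $x_1,\dots,x_T$ with equations $p_ix_i=0$. Each $(\xi,\theta)\in\mathcal L$ receives its own variables $x_{ij}$, $1\le i\le j\le T$, and the equations
$$(\xi\bmod p_i)\,x_i=x_{ii},\qquad p_ix_{ij}=x_{i+1,j},\quad p_jx_{ij}=x_{i,j-1}\ \ (i<j),\qquad x_{1T}=\theta.$$
An equation in one variable is paired with a dummy variable whose coefficient is zero.

For an integer $\sigma$, the *intended* values are $x_i=\sigma/p_i$ and $x_{ij}=\xi\sigma/(p_i\cdots p_j)$. They satisfy every equation exactly, apart from $x_{1T}=\theta$. Lemma 5 gives the first claim.

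Suppose now that all equations hold within $\eta$. Each $x_i$ is within $\eta/p_i$ of a multiple of $1/p_i$. By the Chinese remainder theorem, these multiples equal $\sigma/p_i$ for a single $\sigma$. We show by induction on $j-i$ that $x_{ij}$ is within $2\eta$ of its intended value.

For $i=j$ this follows from the first equation. For $i<j$, the error $e$ of $x_{ij}$ satisfies $\|p_ie\|\le3\eta$ and $\|p_je\|\le3\eta$. So $e$ is within $3\eta/p_i$ of a multiple of $1/p_i$, and within $3\eta/p_j$ of a multiple of $1/p_j$. These two multiples are at distance at most $6P\eta/(p_ip_j)<1/(p_ip_j)$. They therefore coincide, and hence both are zero in $\mathbb T$. Thus $\|e\|\le3\eta/2$, which completes the induction.

It follows that $\|\xi\sigma/Q-\theta\|\le3\eta\le1/4$ throughout $\mathcal L$, so the instance is not far. □

**The kernels.** Number the variables $1,\dots,k-2$. These and two symbols $+,-$ are the $k$ *types*. A latent point is a triple $(v,r,\varphi)$ consisting of a type, a radius $r\in[0,1]$ and an angle $\varphi\in\mathbb T$. For $\iota\in\{0,1\}$, define
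$$F_\iota\big((u,r,\varphi),(v,r',\varphi')\big)=rr'\kappa_{uv}.$$
Here $\kappa_{++}=2$ and $\kappa_{--}=-2$, while $\kappa_{v+}=v/k$ and $\kappa_{v-}=1$ for each variable $v$. For each equation $bx_u-b'x_v=\theta$,
$$\kappa_{uv}=\cos2\pi(b\varphi-b'\varphi'-\iota\theta).$$
We extend these definitions symmetrically and set all other entries to zero.

A law $\mu$ on latent points is *$M$-regular* if it is invariant under $\varphi\mapsto\varphi+1/M$ and gives mass at least $1/(4k)$ to $\{v\}\times\{1\}\times\mathbb T$ for every type $v$.

**Lemma 7 (Transfer of patterns).** *Let $F,F'$ be kernels, and let $E_1,\dots,E_J$ be sets of measure at least $p$ in the space of $F$. If $\delta_2(F,F')<p\zeta/J$, there are points $x_i\in E_i$ and $y_i$ with $|F(x_i,x_j)-F'(y_i,y_j)|\le\zeta$ for all $i\ne j$.*

**Proof of Lemma 7.** Take a coupling that witnesses the inequality. Draw the pairs $(x_i,y_i)$ independently from it, conditioned on $x_i\in E_i$. The expected sum of the squared differences is less than $J^2p^{-2}(p\zeta/J)^2=\zeta^2$. □

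**Lemma 8 (Far instances).** *Let $\zeta=1/(100kP^2)$ and $M\ge P/\zeta$. For a far instance and any $M$-regular law, $\delta_2(F_0,F_1)\ge\zeta^2/(4kP(k+2))$.*

**Proof of Lemma 8.** Let $E_v=\{(v,1,\varphi):\|\varphi\|\le\zeta/P\}$. The arc contains at least a fraction $\zeta/P$ of each orbit of the rotation by $1/M$, so $E_v$ has measure at least $\zeta/(4kP)$. Suppose the bound fails. Apply Lemma 7 to $F_0,F_1$ and these sets, using $E_+$ and $E_-$ twice each.

The two points obtained from $E_+$ have $F_1$-value at least $2-\zeta$. So they have type $+$ and radius at least $1-\zeta$. The same holds for $E_-$ with type $-$. Call one point of each pair $y_+$ and $y_-$.

For a variable $v$, we have $F_1(y_v,y_-)\ge1-\zeta$. Hence the type $v'$ of $y_v$ is a variable, and its radius is at least $1-\zeta$. Then $|F_1(y_v,y_+)-v/k|\le\zeta$ gives $|v-v'|/k\le3\zeta$, so $v'=v$.

For an equation on $u,v$, we have $F_0\ge\cos(4\pi\zeta)\ge1-\zeta$ on $E_u\times E_v$. Thus $F_1(y_u,y_v)\ge1-2\zeta$. Since $1-\cos2\pi e\ge8\|e\|^2$, the angles of the points $y_v$ satisfy every equation within $\sqrt\zeta/2\le1/(8P)$. This contradicts Lemma 6. □

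**Lemma 9 (Close instances).** *Let $0<a\le1/8$ and $M\ge3P\max(1,a\sqrt n)\log n$. For a close instance and any $M$-regular law $\mu$, the $n$-node graphs sampled from $\frac12+aF_0$ and $\frac12+aF_1$ are within total variation $O(1/n)$.*

**Proof of Lemma 9.** Let $\bar\mu$ be the law obtained from $\mu$ by adding an independent uniform angle. Under $\bar\mu$, the angle is uniform and independent of the type and radius.

Take the assignment $(x_v)$ from Lemma 6, and rotate the points of type $v$ by $x_v$. This preserves $\bar\mu$ and takes $F_1$ to within $4\pi/\gamma$ of $F_0$ everywhere. Edge probabilities then differ by at most $2/n^3$. So under $\bar\mu$ the two graphs are within total variation $1/n$.

It remains to compare $\mu$ with $\bar\mu$ for a fixed kernel. We change the law of one node at a time. Its latent point can be written as a sample from $\mu$ rotated by an independent angle $t$. Here $t$ is uniform on the multiples of $1/M$ for $\mu$, and uniform on $\mathbb T$ for $\bar\mu$.

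Condition on the unrotated point and on all other latent points. Only the edges at this node depend on $t$. Their pattern $e\in\{\pm1\}^{n-1}$ has probability
$$p_e(t)=\prod_j\big(\tfrac12+e_jz_j(t)\big).$$
Each $z_j$ is either a real constant of modulus at most $2a$, or has the form $a'\cos2\pi(bt+t_j)$ with $0\le a'\le a$, real $t_j$ and an integer $|b|\le P$.

Extend these functions to complex $t$ with $|\mathrm{Im}\,t|\le\lambda$, where $\lambda=1/(2\pi P\max(1,a\sqrt n))$. In this strip, $|\mathrm{Re}\,z_j|\le2a\le1/4$ and $|\mathrm{Im}\,z_j|\le2/\sqrt n$. Since $\sqrt{x^2+y^2}\le x+2y^2$ for $x\ge1/4$,
$$\sum_e|p_e(t)|=\prod_j\big(|\tfrac12+z_j|+|\tfrac12-z_j|\big)\le(1+16/n)^{n}\le\exp(16).$$
Shifting the contour in the Fourier integral gives
$$\sum_e|\widehat p_e(l)|\le\exp(16-2\pi\lambda|l|).$$
The two averages of $p_e$ over $t$ differ by $\sum_{l\in M\mathbb Z\setminus\{0\}}\widehat p_e(l)$. As $2\pi\lambda M\ge3\log n$, changing one node costs $O(n^{-3})$ in total variation. Summing over the nodes proves the lemma. □

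**Lemma 10 (Smooth realisation).** *Put $\omega=0$ if $\beta=0$, and $\omega=\min(2\alpha-1,\alpha)$ otherwise. For every power of two $M\ge8k$ there is a map $\Phi$ from $[0,1]^d$ to latent points whose image law is $M$-regular, and for which $F_\iota(\Phi(x),\Phi(x'))$ satisfies the smoothness bounds of $\mathcal W_{d,\alpha}$ with $N^{O(1)}M^\omega$ in place of $L$.*

**Proof of Lemma 10.** Identify the types with $[k]$. Fix a $1$-periodic piecewise polynomial $\chi:\mathbb R\to[0,1]$ of class $C^{\lceil\alpha\rceil}$ that vanishes near the integers and equals one on $[1/4,3/4]$. In each construction below, the type and angle jump only where the radius vanishes on a neighbourhood, so jumps do not affect smoothness.

*Case $d\ge2$.* Take $\Phi_2(x)=(\lceil kx_1\rceil,\chi(kx_1),x_2)$. Its law is $M$-regular for every $M$. Derivatives of the kernel of order $j\le\lceil\alpha\rceil$ are $O((kP)^j)$.

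*Case $d=1$, $\alpha\le1/2$.* The Hilbert curve $H:[0,1]\to[0,1]^2$ is measure preserving and $1/2$-Hölder (Sagan, 1994). Take $\Phi_2\circ H$.

*Case $d=1$, $1/2<\alpha\le1$.* The Hilbert curve maps the $M^2$ consecutive time intervals of length $M^{-2}$ onto the grid squares of side $1/M$. It enters and leaves each square at adjacent corners.

Define $H_M$ by replacing each such piece with a path that goes once around the boundary of the square, and then along one side to the exit corner. That side is covered twice, at double speed, so time is spread uniformly over the boundary. The curve $H_M$ has speed $O(M)$ and stays within $\sqrt2/M$ of $H$. For times differing by $z$, its increment is therefore
$$O(\min\{Mz,\ \sqrt z+1/M\})=O(M^{2\alpha-1}z^\alpha),$$
as one sees by treating $z\le M^{-2}$ and $z>M^{-2}$ separately.

Take $\Phi_2\circ H_M$. The law of $H_M$ is invariant under vertical shifts by $1/M$ modulo one. For each type, the strip of radius one contains at least $M/(2k)-2\ge M/(4k)$ full columns of squares. So the image law is $M$-regular.

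*Case $d=1$, $\alpha>1$.* Take $\Phi(x)=(\lceil kx\rceil,\chi(kMx),\lceil kMx\rceil/M)$, whose law is $M$-regular. Derivatives of the kernel of order $j\le\lceil\alpha\rceil$ are $O((kM)^j)$. Interpolating between the last two orders gives the Hölder constant $O((kM)^\alpha)$. □

**Proof of Proposition 2.** In all cases $\beta=\omega/(2\omega+2)$. Choose powers of two
$$M\asymp N^{C_1}n^{1/(2\omega+2)},\qquad a\asymp N^{-C_2}M^{-\omega},$$
and set $w_\iota(x,x')=\frac12+aF_\iota(\Phi(x),\Phi(x'))$.

For large $C_2$, we have $a\le1/8$, and Lemma 10 gives $w_\iota\in\mathcal W_{d,\alpha}$. Moreover $a\sqrt n\le n^{1/(2\omega+2)}$, while $k,P,\log n\le N^{O(1)}$. For large $C_1$, the conditions on $M$ in Lemmas 8–10 therefore hold.

Lemma 9 gives the claim for close instances. For far instances, Lemma 8 gives
$$\delta_2(w_0,w_1)\ge aN^{-O(1)}\ge N^{-C}n^{-\beta}.$$

To sample, we only need uniform points of a cube or of the boundary of a random grid square. Computing the edge probabilities to accuracy $n^{-3}$ takes polynomial time. □

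**Proof of Proposition 3.** For a graph on $[k]$, let $\kappa_{uv}$ be $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. Put
$$F(x,x')=\chi(kx_1)\chi(kx_1')\,\kappa_{\lceil kx_1\rceil,\lceil kx_1'\rceil}.$$
For a large constant $C'$, the graphon $\frac12+k^{-C'}F$ belongs to $\mathcal W_{d,\alpha}$. Isomorphic graphs give distance zero.

Suppose the two kernels are at distance less than $1/(4k^2)$. Apply Lemma 7 with $\zeta=1/2$ to the $k$ strips on which $\chi(kx_1)=1$, each of measure at least $1/(2k)$. For $u\ne v$, the second kernel at $(y_u,y_v)$ is nonzero and has the sign of $\kappa_{uv}$ in the first graph. So the points $y_v$ have distinct types, and these types define an isomorphism. □

### A.3 Clustering and Two-Sample Testing

**Proof of Theorem 1.** For (a), apply Proposition 1 to all pairs of graphs. The algorithm uses exact rational arithmetic on numbers of polynomial length, and makes polynomially many GI queries. Babai (2016) decides GI in time $\exp((\log n)^{O(1)})$. For small $c'>0$, keeping only $\exp((\log n)^{c'})$ nodes of each graph makes the total time polynomial. This gives the last claim for any $c<c'$.

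For (b), put $\alpha'=\min(\alpha,1)/d$. There is a measure-preserving $1/d$-Hölder map from $[0,1]$ onto $[0,1]^d$ (Milne, 1980). So every graphon in the class is equivalent to an $\alpha'$-Hölder graphon on $[0,1]$, with a uniform constant. For such graphons, Corollary 3.6(ii) of Klopp et al. (2017) gives a least squares estimator with $n$ equal steps and
$$\mathbb E\,\delta_2(\widehat w,w)^2=O\Big(n^{-2\alpha'/(1+\alpha')}+\frac{\log n}{n}+n^{-\alpha'}\Big)=O(n^{-\alpha'}\log n).$$
Link two graphs when their estimates are within $\phi_n/2$. By Markov's inequality, this succeeds whenever $\phi_n$ is of larger order than $\sqrt{n^{-\alpha'}\log n}$.

The estimator is found by enumerating partitions. The distance is computed to accuracy $1/n$ by a grid search over couplings of the steps. Both take time $\exp(n^{O(1)})$. Keeping only $(\log n)^{c'}$ nodes, for small $c'>0$, gives the polynomial time claim. □

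**Proof of Theorem 2.** Let $w_0,w_1$ come from Proposition 2 or 3. Draw a uniform bit $\iota$, and independent graphs $G_0,G_1,G$ from $w_0,w_1,w_\iota$. Run the clustering algorithm, and record whether it returns the partition $\{G,G_\iota\},\{G_{1-\iota}\}$.

If $\delta_2(w_0,w_1)\ge\phi_n$, this happens with probability at least $0.9-o(1)$. If the two graph laws are within total variation $o(1)$, it happens with probability at most $1/2+o(1)$. A constant number of repetitions distinguishes these cases. It remains to choose $n$, with $C$ as in the relevant proposition.

For (a), use Proposition 3 with $n=\lceil k^{C/c}\rceil$. Then $k^{-C}\ge n^{-c}$, so GI is solved in randomised polynomial time.

For (b), use Proposition 2 with $n=\lceil N^{C/c}\rceil$. Then $N^{-C}n^{-\beta}\ge n^{-\beta-c}$. So GapCVP is solved in polynomial time with the polynomial factor $n^3$, contradicting Assumption 1.

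For (c), use Proposition 2 with $n=\lfloor2^{N^{c_0/D}/3}\rfloor$. Then $n^3\le2^{N^{c_0}}$, and the running time is $2^{O(N^{c_0})}$. For large $N$, we have $N^{-C}\ge(\log n)^{-C'}$ with $C'=1+CD/c_0$. Separation $n^{-\beta}(\log n)^{-C'}$ would thus contradict Assumption 2. □

**Proof of Theorem 3 and Corollary 1.** The pairwise decisions in the proof of Theorem 1 are tests with the stated separations.

For the lower bounds, apply a test to independent samples from $w_0$ and $w_1$. If $\delta_2(w_0,w_1)\ge\phi_n$, it rejects with probability at least $0.9-o(1)$. If the two laws are within total variation $o(1)$, its input is within $o(1)$ of two samples from $w_0$. It then rejects with probability at most $0.1+o(1)$. The choices of $n$ above apply unchanged.

Item 1 follows from Theorems 1(a), 2(a) and 2(c), since an algorithm witnessing $\mathrm{GI}\in\mathrm{BPP}$ can answer all oracle queries after error reduction. Item 2 follows from Theorems 1(b) and 2(c) with $\beta=0$. Corollary 1 is Theorem 2(b), and its version for tests, with $\beta=1/4$. □
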